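# THE JOINT DISTRIBUTION OF THE MOMENTS OF A DIRICHLET PROCESS

Claude

*Autonomous unpublished manuscript*

> Let $W_1,\dots,W_n$ be the first $n$ moments of a Dirichlet process whose parameter $\alpha$ is a finite measure on $\mathbb R$ with total mass $a$ and a finite logarithmic moment. For all $n$ and $a$, we write their joint distribution as an explicit linear transform, depending only on $n$ and $a$, of the distribution of $n$ independent copies of $W_1$. Fewer copies do not suffice. The joint density is an $n$-fold real integral when $a>n$ and all atoms of $\alpha$ are smaller than 1. In every other case in which it exists, it is an $L^1$ limit of averages of such integrals. For the mean and the variance we obtain a simpler formula, valid for every $a>0$ and every nondegenerate $\alpha$, which contains the Cifarelli–Melilli formula as a marginal.

## 1. Introduction

We study the random vector $W=(W_1,\dots,W_n)$, with $W_k=\int x^k\,p(dx)$, where $p$ is a Dirichlet process whose parameter $\alpha$ is a finite measure on $\mathbb R$ of total mass $a>0$. Throughout we assume that

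$$\int\log(1+|x|)\,\alpha(dx)<+\infty, \tag{1}$$

which is necessary and sufficient for $W$ to exist. The distribution of $W$ contains that of the central moments $V_k=\int(x-W_1)^k\,p(dx)$, and hence that of the variance $V=V_2$, the skewness and the kurtosis. Sampling only adds unit atoms to $\alpha$ [Ferguson (1973)], so results that allow arbitrary atoms also apply a posteriori.

Cifarelli and Melilli (2000, Theorem 3.1) found that the distribution of $V$ can be computed from two independent copies $X_1,X_2$ of the mean $W_1$. If $a$ is an integer, $\alpha$ is carried by $[0,+\infty)$ and $\varphi$ is the density of $(X_1-X_2)^2$, their formula is

$$f_V(v)=\frac{(-1)^a}{\Gamma(a)}\,v^{a-1}\frac{d^a}{dv^a}\int_{4v}^{+\infty}u^{1/2}(u-4v)^{-1/2}\varphi(u)\,du. \tag{2}$$

Epifani, Guglielmi and Melilli (2006) recast this relation as a stochastic equation and solved it. The most recent results known to us are those of Dolera and Favaro (2026), who also treat the Pitman–Yor process, not considered here. For $\alpha$ on $[0,+\infty)$ they obtain the distribution function of $V$ when $a>1/2$ and its density when $a>3/2$. They also give a transform of the pair $(W_1,V)$, which they invert for $a\ge2$ under regularity assumptions on $\alpha$.

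For $n\ge3$ one has the general theory of vectors of means. Their law is described implicitly by the transform of Kerov and Tsilevich (2001) and, through Fourier inversion, by Regazzini, Guglielmi and Di Nunno (2002). Absolute continuity is studied by Lijoi and Regazzini (2004), and the Bayesian bootstrap by Gasparini (1995). As far as we know, no analogue of (2) has been given beyond the second moment. Nakano, Trinh and Trinh (2026, Remark 5.2) ask for an explicit description of the joint law of the entries of the Jacobi matrix of $p$, which are the moments in other coordinates.

We show that (2) is part of a reduction that holds for every $n$, every $a>0$ and every $\alpha$ satisfying (1): the law of $W$ is an explicit linear transform of the law of $n$ independent means, and $n$ is the least possible number. The reduction leads to formulas for the joint density in which the parameter enters only through $a$ and one function of one real variable. For $n=2$ we invert the joint law of the mean and the variance for all $a>0$ and all nondegenerate $\alpha$, with no regularity assumption. Our starting point is to factor a polynomial and apply the Cifarelli–Regazzini identity to each factor. Cifarelli and Melilli (2000, Section 4.1) used this device for quadratics.

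Section 2 collects known facts and some tools. Section 3 states two identities, derives the densities from them and gives examples. The identities are proved in Section 4.

## 2. Preliminaries

We write $(b)_k=b(b+1)\cdots(b+k-1)$, $\langle x\rangle=\max\{1,|x|\}$ and $\log^-x=\max\{0,-\log x\}$. The following facts can be found in Feigin and Tweedie (1989), Cifarelli and Regazzini (1990) and Lijoi and Regazzini (2004).

**THEOREM 2.1.** *For measurable $\psi$, the integral $\int|\psi|\,dp$ is a.s. finite if and only if $\int\log(1+|\psi|)\,d\alpha<+\infty$. If $\psi$ is bounded and $\inf\psi>0$, then*

$$\mathrm E\Big[\Big(\int\psi\,dp\Big)^{-a}\Big]=\exp\Big\{-\int\log\psi\,d\alpha\Big\}. \tag{3}$$

*For given $a$, the law of $W_1$ determines $\alpha$. If $\alpha$ is nondegenerate, $W_1$ has a density $M'$.*

Given a sample $\xi_1,\dots,\xi_N$ from $p$, the parameter of $p$ becomes $\alpha+\sum\delta_{\xi_i}$. Consequently $p$ is distributed as

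$$U_0\,p'+\sum_{i=1}^N U_i\,\delta_{\xi_i}, \tag{4}$$

where $p'$ is a copy of $p$, the vector $(U_0,\dots,U_N)$ is Dirichlet$(a,1,\dots,1)$, and $p'$, $(U_i)$, $(\xi_i)$ are independent.

Let $\alpha^C$ and $p^C$ be the images of $\alpha$ and $p$ under $x\mapsto xI(|x|\le C)$. Then $p^C$ is a Dirichlet process with parameter $\alpha^C$. By dominated convergence, its moment vector $W^C$ tends to $W$ a.s. as $C\to+\infty$.

**LEMMA 2.1.** *If all atoms of a finite measure $\beta$ on $\mathbb R$ are smaller than 1, then*

$$\sup_{u\in\mathbb R}\int_u^{u+1}\exp\Big\{\int\log^-|x-t|\,\beta(dt)\Big\}\,dx<+\infty .$$

PROOF. Choose $\delta,\theta\in(0,1)$ such that $\beta(I)\le\theta$ for every interval $I$ of length $3\delta$. For $x$ in the middle third of $I$, the integrand is at most $\delta^{-\beta(\mathbb R)}\exp\{\int_I\log^-|x-t|\,\beta(dt)\}$. The last factor equals 1 if $\beta(I)=0$. Otherwise, by Jensen's inequality, it is at most the $\beta$-average over $I$ of $1+|x-t|^{-\theta}$. The integral over the middle third is therefore bounded uniformly in $I$. □

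We shall use operators of Erdélyi–Kober type. For $b,c>0$, take an integer $r\ge0$ with $c+r>b$ and let $B\sim\mathrm{Beta}(b,c+r-b)$. For $F\in C^\infty(\mathbb R^d)$, put

$$R_{b,c}F(w)=\mathrm E\,F_1(Bw),\qquad F_1=\prod_{i=0}^{r-1}\Big(1+\frac{w\cdot\nabla}{c+i}\Big)F. \tag{5}$$

A homogeneous polynomial of degree $k$ is multiplied by

$$\frac{(c+k)_r}{(c)_r}\,\frac{(b)_k}{(c+r)_k}=\frac{(b)_k}{(c)_k}.$$

Give $C^\infty(\mathbb R^d)$ the topology of locally uniform convergence of all derivatives. Then $R_{b,c}$ is continuous and polynomials are dense, so $R_{b,c}$ does not depend on $r$.

## 3. The main result

Let $X=(X_1,\dots,X_n)$ consist of independent copies of $W_1$. Let $e_k$ be the $k$th elementary symmetric polynomial in $n$ variables, and put

$$\kappa(t)=(t,t^2,\dots,t^n),\qquad\Delta(x)=\prod_{i<j}(x_j-x_i),\qquad\sigma_n=(-1)^{n(n-1)/2}.$$

For $F\in C^\infty(\mathbb R^n)$, let $\overline F(x)=\mathrm E\,F(\sum_jU_j\kappa(x_j))$, where $(U_1,\dots,U_n)$ is Dirichlet$(1,\dots,1)$. Define

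$$SF=\frac{\sigma_n}{n!\,[(n-1)!]^n}\,(\partial_1\cdots\partial_n)^{n-1}\big\{\Delta^2\,\overline F\big\},\qquad T=R_{a,n}^{\otimes n}\,S\,R_{n,a}.$$

Here $R_{n,a}$ acts on $\mathbb R^n$, while $R_{a,n}^{\otimes n}$ applies the one-dimensional $R_{a,n}$ to each variable $x_j$. Thus $T$ depends only on $n$ and $a$. The outer factors reduce the total mass to $n$. They are suggested by the known fact that beta scaling of a Dirichlet mean adds an atom at the origin [James (2010)].

**PROPOSITION 3.1.** *Let $n\ge1$ and $a>0$.*

(i) *For $F\in C_c^\infty(\mathbb R^n)$, the function $TF$ is bounded and continuous, and*

$$\mathrm E\,F(W_1,\dots,W_n)=\mathrm E\,(TF)(X_1,\dots,X_n) \tag{6}$$

*for every $\alpha$ of mass $a$ satisfying (1). If $\alpha$ has bounded support, (6) holds for all $F\in C^\infty(\mathbb R^n)$.*

(ii) *Let $n\ge2$. Among parameters of mass $a$ with bounded support, the laws of $(V_2,\dots,V_n)$ and of $(X_1-X_n,\dots,X_{n-1}-X_n)$ determine each other.*

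(iii) *Let $n\ge2$. No bounded measurable $\Phi$ satisfies $\mathrm E\,V_n=\mathrm E\,\Phi(X_1,\dots,X_{n-1})$ for all $\alpha$ of mass $a$ on $[-1,1]$. Hence no identity of the form (6) holds with $n-1$ copies, even for functions of $V_n$ alone.*

REMARK 3.1. The law of $V$ cannot distinguish $\alpha$ from its mirror image. For given $a$ and bounded support, the law of $(V_2,V_3)$ determines $\alpha$ up to translation. Indeed, for $k\ge2$ the joint cumulant of order $(1,k-1)$ of $(X_1-X_3,X_2-X_3)$ is $(-1)^k$ times the $k$th cumulant of $W_1$, so (ii) and Theorem 2.1 apply. This use of two differences goes back to Kotlarski (1967).

To pass from (6) to a density, put $A^*(x)=\alpha((x,+\infty))$ for $x>0$ and $A^*(x)=\alpha((-\infty,x))$ for $x<0$, and let

$$h(x)=\exp\Big\{-\int\log|x-t|\,\alpha(dt)\Big\},\qquad g(x)=\frac1\pi\sin\{\pi A^*(x)\}\,h(x).$$

Let $Q(w)$ be the set of nonzero $x_1<\dots<x_n$ for which $w$ is interior to the simplex with vertices $0,\kappa(x_1),\dots,\kappa(x_n)$. With $w_0=1$, define for $a>n$

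$$f[\alpha](w)=\frac{\sigma_n\Gamma(a)}{\Gamma(a-n)}\int_{Q(w)}\Delta(x)\,\Big|\sum_{k=0}^n(-1)^ke_{n-k}(x)\,w_k\Big|^{a-n-1}\prod_{j=1}^n(\operatorname{sgn}x_j)^{n+1}g(x_j)\,dx. \tag{7}$$

Finally, let $\beta_\varepsilon$ be the convolution of a measure $\beta$ with the centered Cauchy law of scale $\varepsilon$. The function $g$ associated with $\beta_\varepsilon$ is

$$-\frac1\pi\operatorname{Im}\exp\Big\{-\int\log\big[(x-t)\operatorname{sgn}x+i\varepsilon\big]\,\beta(dt)\Big\}.$$

**THEOREM 3.1.** *Let $n\ge1$ and let $\alpha$ satisfy (1).*

(i) *Suppose that $\alpha(\mathbb R\setminus\{0\})>n$ and that all atoms of $\alpha$ are smaller than 1. Then (7) converges absolutely for almost every $w$, and $f[\alpha]$ is the density of $W$.*

(ii) *Suppose only that the support of $\alpha$ has at least $n+1$ points. Let $l\ge0$ be an integer with $a+l>n$, and let $\xi_1,\dots,\xi_l$ be a sample from $p$. Then $W$ has the density*

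$$f=\lim_{\varepsilon\downarrow0}\mathrm E\,f\big[(\alpha+\delta_{\xi_1}+\dots+\delta_{\xi_l})_\varepsilon\big]\qquad\text{in }L^1(\mathbb R^n).$$

*In particular, $f=\lim f[\alpha_\varepsilon]$ whenever $a>n$.*

The first hypothesis in (i) reduces to $a>n$ once the origin is moved to a point that is not an atom. If the support has at most $n$ points, $W$ lies in a hyperplane, so (ii) covers every case in which a density exists.

PROOF. (i) Suppose first that $\alpha$ is carried by $[-C,C]$. The function

$$H(z)=z^{-n}\exp\Big\{-\int\log(1-t/z)\,\alpha(dt)\Big\}$$

is holomorphic off $[-C,C]$. By (3), it equals $\sum_k(a)_k\mathrm E(W_1^k)z^{-n-k}/k!$ for $|z|>C$. Moreover $|H(z)|\le|z|^{a-n}h(\operatorname{Re}z)$, and $h$ is locally integrable by Lemma 2.1.

As $z$ descends vertically to $x\neq0$, the argument of $1-t/z$ tends to $\pi\operatorname{sgn}x$ if $t/x>1$, and to $0$ if $t/x<1$. Hence, for almost every $x$, $-\pi^{-1}\operatorname{Im}H(z)$ tends to

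$$\tau(x)=(\operatorname{sgn}x)^{n+1}|x|^{a-n}g(x).$$

Integrate $z^kH(z)$ along a rectangle around $[-C,C]$ and let its height tend to zero. Writing $\tau(dx)=\tau(x)\,dx$, we get by dominated convergence

$$\int x^k\,\tau(dx)=0\quad(0\le k\le n-2),\qquad\int x^{n-1+k}\,\tau(dx)=\frac{(a)_k}{k!}\,\mathrm E(W_1^k)\quad(k\ge0). \tag{8}$$

These equalities say that

$$\int\psi\,d\tau^{\otimes n}=[(n-1)!]^{-n}\,\mathrm E\big[R_{a,n}^{\otimes n}(\partial_1\cdots\partial_n)^{n-1}\psi\big](X)$$

for monomials $\psi$. By continuity the same holds for all $\psi\in C^\infty(\mathbb R^n)$. Take $\psi=\sigma_n\Delta^2\,\overline{R_{n,a}F}/n!$ with $F\in C_c^\infty$. By (6), the right side is $\mathrm E\,F(W)$.

Since $a>n$, we may use $r=0$ in the definition of $R_{n,a}$. Then $\overline{R_{n,a}F}(x)=\mathrm E\,F(\sum_{j=1}^nU_j\kappa(x_j))$, where $(U_0,\dots,U_n)$ is Dirichlet$(a-n,1,\dots,1)$. For distinct nonzero $x_j$, the vector $\sum U_j\kappa(x_j)$ has density

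$$\varrho(w,x)=\frac{\Gamma(a)}{\Gamma(a-n)}\,\frac{u_0^{\,a-n-1}}{|\Delta(x)|\prod_j|x_j|},\qquad u_0=\frac{\sum_k(-1)^ke_{n-k}(x)w_k}{x_1\cdots x_n},$$

on the simplex with vertices $0,\kappa(x_1),\dots,\kappa(x_n)$, and zero elsewhere. The denominator of $\varrho$ is the Vandermonde Jacobian. The weight $u_0$ is found by integrating $\prod_j(1-t/x_j)$ against $u_0\delta_0+\sum u_j\delta_{x_j}$. Thus

$$\mathrm E\,F(W)=\frac{\sigma_n}{n!}\iint F(w)\,\varrho(w,x)\,\Delta(x)^2\,dw\,\tau^{\otimes n}(dx). \tag{9}$$

Fubini's theorem and ordering the $x_j$ give (7).

For unbounded support, fix $C_0$ such that $a_0:=\alpha(\{1/C_0\le|t|\le C_0\})>n$ and $\alpha^{C_0}(\{0\})<1$. For $C\ge C_0$, formula (9) holds for $W^C$ and the corresponding function $\tau^C$. With $y=1/x$, and uniformly in $C$,

$$|\tau^C(x)|\le|x|^{-n}\exp\Big\{-\int_{|t|\le C}\log|1-ty|\,\alpha(dt)\Big\}\le\text{const}\cdot|x|^{-n}\langle y\rangle^{-a_0}\Lambda(y),$$

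where $\Lambda(y)=\exp\{\int\log^-|1-ty|\,\alpha(dt)\}$.

Only points with $ty>0$ contribute to $\Lambda(y)$, and $|1-e^u|\ge\frac12\min\{1,|u|\}$. Apply Lemma 2.1 to the images under $t\mapsto-\log|t|$ of the restrictions of $\alpha$ to the two open half-lines. It shows that $\int_u^{u+1}\Lambda(\pm e^s)\,ds$ is bounded in $u$. Since $a_0>n$,

$$\int\frac{\langle x\rangle^{n-1}}{|x|}\,\sup_{C\ge C_0}|\tau^C(x)|\,dx\le\text{const}\int\langle y\rangle^{n-1-a_0}\Lambda(y)\,dy<+\infty. \tag{10}$$

Also $\tau^C\to\tau$ almost everywhere, by (1) and the finiteness of $\Lambda$ almost everywhere.

Next, the integral of $u_0^{a-n-1}I(0<u_0<1)$ over a ball $|w|\le L$ is bounded uniformly in $x$. To see this, write $u_0=1+\ell\cdot w$. If $|\ell|\le1/(2L)$, then $u_0\ge1/2$ on the ball. Otherwise, integration in the direction of $\ell$ gives the bound $(2L)^n/(a-n)$. As $|\Delta(x)|\le\text{const}\prod\langle x_j\rangle^{n-1}$, this bound and (10) provide an integrable majorant in (9). Letting $C\to+\infty$ proves (i).

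(ii) We first show that the law of the moment vector $W^\varepsilon$ under $\alpha_\varepsilon$ tends to that of $W$ in total variation. Take a Dirichlet process on $\mathbb R^2$ whose parameter is the product of $\alpha$ and the standard Cauchy law. Its image under $(t,c)\mapsto t+\varepsilon c$ has parameter $\alpha_\varepsilon$. By (4), we may write

$$W^\varepsilon=U_0W'^{\,\varepsilon}+\sum_{i=1}^NU_i\,\kappa(\xi_i+\varepsilon c_i),$$

where $W'^{\,\varepsilon}$ is a polynomial in $\varepsilon$ with a.s. finite coefficients.

Condition on everything except the $U_i$. Then $W^\varepsilon=L_\varepsilon(U_1,\dots,U_N)$ for affine maps $L_\varepsilon\to L_0$. If the $\xi_i$ take at least $n+1$ distinct values, $L_0$ is onto $\mathbb R^n$. In that case, adjoining $N-n$ fixed linear forms makes $L_\varepsilon$ invertible for all small $\varepsilon\ge0$. The affine group acts continuously on $L^1(\mathbb R^N)$, so the conditional laws converge in total variation.

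The upper limit of the total variation distance is therefore at most the probability that $\xi_1,\dots,\xi_N$ take $n$ or fewer values. This probability tends to zero as $N\to\infty$, because $p$ a.s. charges each of $n+1$ disjoint sets of positive $\alpha$-measure.

If $a>n$, part (i) applies to the diffuse measure $\alpha_\varepsilon$, which settles the case $l=0$. In general, apply that case to $\alpha+\sum_{i\le l}\delta_{\xi_i}$ and average over the sample, noting that the $L^1$ distances are at most 2. □

REMARK 3.2. For $n=1$, (7) is the formula of Cifarelli and Regazzini (1990). The change from $W$ to $(W_1,V_2,\dots,V_n)$ has Jacobian 1, so Theorem 3.1 also gives the joint density of the mean and the central moments. For a posterior based on at least $n$ observations, one may take $l=0$.

REMARK 3.3. Suppose that $\alpha$ has infinite support, and let $d_j$ and $b_j$ be the diagonal and off-diagonal entries of the Jacobi matrix of $p$. The map from the first $n$ terms of $(d_1,b_1^2,d_2,b_2^2,\dots)$ to $w$ is triangular, and its $k$th diagonal derivative is $\prod_{2j<k}b_j^2$. These terms therefore have joint density $f(w)\prod_{2j<n}b_j^{2(n-2j)}$, with $f$ as in Theorem 3.1. This describes the law asked for by Nakano, Trinh and Trinh (2026).

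For $n=2$ there is an identity between positive measures, free of derivatives.

**PROPOSITION 3.2.** *Let $\alpha$ satisfy (1). Let $B\sim\mathrm{Beta}(1,a)$ and let $U$ be uniform on $(0,1)$, both independent of $p,X_1,X_2$. For every measurable $F\ge0$,*

$$\mathrm E\big[V\,F(W_1,BV)\big]=\frac a2\,\mathrm E\Big[(X_1-X_2)^2\,F\big(UX_1+(1-U)X_2,\;U(1-U)(X_1-X_2)^2\big)\Big]. \tag{11}$$

When $F$ depends only on its first argument, the right side is the zero-bias construction of Goldstein and Reinert (1997). To invert (11), put

$$K(m,v)=\int_0^{+\infty}M'(m-t)\,M'\Big(m+\frac vt\Big)\Big(1+\frac v{t^2}\Big)\,dt,\qquad v>0.$$

**THEOREM 3.2.** *Let $\alpha$ be nondegenerate and satisfy (1), with any mass $a>0$. Let $r\ge a$ be an integer and let $Z\sim\mathrm{Beta}(a,r-a)$, with $Z=1$ if $r=a$. The law of $(W_1,V)$ on $\mathbb R\times(0,+\infty)$ is*

$$f_{W_1,V}(m,v)=\frac{(-1)^r}{\Gamma(r)}\,v^{r-1}\frac{\partial^r}{\partial v^r}\,\mathrm E\,K(m,v/Z), \tag{12}$$

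*the derivative being taken in the sense of distributions. It is a density unless $\alpha$ is carried by two points.*

PROOF. On the right side of (11), restrict by symmetry to $X_1<X_2$. Call $(m,v)$ the argument of $F$, so that $X_1=m-t$ and $X_2=m+v/t$ for some $t>0$. This change of variables gives

$$\mathrm E\big[V\,F(W_1,BV)\big]=a\iint F(m,v)\,K(m,v)\,dm\,dv. \tag{13}$$

Take $Z$ independent of the other variables. Since $\mathrm E[Z(ZB)^k]=(a/r)\,k!/(r+1)_k$, the measure $\mathrm E[Z;ZB\in du]$ equals $a(1-u)^{r-1}du$ on $(0,1)$. Applying (13) to $(m,v)\mapsto\mathrm E[ZF(m,Zv)]$, we obtain

$$\mathrm E\int_0^V\Big(1-\frac vV\Big)^{r-1}F(W_1,v)\,dv=\iint F(m,v)\,\mathrm E\,K(m,v/Z)\,dm\,dv.$$

Both sides are finite if $F$ is bounded and vanishes for large $v$, so such an $F$ may have either sign. For a test function $\psi$ on $\mathbb R\times(0,+\infty)$, choose $F=\partial_v^r(v^{r-1}\psi)/\Gamma(r)$. By Taylor's formula, the left side is $\mathrm E\,\psi(W_1,V)$. Since $V>0$ a.s., this proves (12). The last assertion follows from Theorem 3.1(ii). □

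REMARK 3.4. The same proof allows $\psi$ to depend on $v$ only. Since $U(1-U)$ has density $2(1-4t)^{-1/2}$ on $(0,1/4)$, formulas (11) and (13) give

$$\int K(m,v)\,dm=\int_{4v}^{+\infty}u^{1/2}(u-4v)^{-1/2}\varphi(u)\,du.$$

Thus (2) is the marginal of (12) when $r=a$.

We close the section with three examples.

EXAMPLE 3.1 (Bayesian bootstrap). Let $\alpha=\sum_{i=1}^N\delta_{y_i}$, with $N>n$ distinct nonzero points. Then $H(z)=z^{N-n}/\prod_i(z-y_i)$. By residues, (8) holds for the measure $\tau$ with masses $y_i^{N-n}/\prod_{k\ne i}(y_i-y_k)$ at the $y_i$. The derivation of (9) from (8) applies unchanged and gives

$$f(w)=\sum_{|I|=n}\Big(\prod_{i\in I,\ k\notin I}\frac{y_i}{y_i-y_k}\Big)\,\varrho\big(w,(y_i)_{i\in I}\big).$$

This is a finite-sum form of the law studied by Gasparini (1995).

EXAMPLE 3.2. Let $\alpha$ be $a$ times the standard Cauchy law, so that $W_1$ is standard Cauchy. Under the substitution $s=v/t-t$, the points $m-t$ and $m+v/t$ are the roots of $(z-m)^2-s(z-m)-v$. Hence

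$$K(m,v)=\frac1{\pi^2}\int_{\mathbb R}\frac{ds}{|(i-m)^2-s(i-m)-v|^2}=\frac1{\pi(1+m^2+v)}.$$

For a density, (13) reads $\int_v^{+\infty}(1-v/u)^{a-1}f_{W_1,V}(m,u)\,du=K(m,v)$. The proof of Theorem 3.2 shows that this equation determines the law. Its solution is

$$f_{W_1,V}(m,v)=\frac a\pi\,\frac{v^{a-1}}{(1+m^2+v)^{a+1}},\qquad a>0.$$

EXAMPLE 3.3. Suppose that $W_1\sim\mathrm{Beta}(b,c)$ with $b+c>a$. The same substitution gives

$$K(m,v)=\frac{[m(1-m)-v]_+^{\,b+c-1}}{B(b,c)\,m^c(1-m)^b},\qquad0<m<1.$$

Solving the same equation shows that $V/[W_1(1-W_1)]$ is independent of $W_1$ and has law $\mathrm{Beta}(a,b+c-a)$. For $b,c>a$ this agrees with Theorem 4.4 of Nakano, Trinh and Trinh (2026).

## 4. The proofs of Propositions 3.1 and 3.2

### 4.1. *An arbitrary number of moments*

The first three steps prove part (i) of Proposition 3.1. The last two prove parts (ii) and (iii).

STEP 1. We prove (6) for bounded support. Let $q(x)=\prod_{i=1}^n(1-s_ix)$ and

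$$G_b(w;s)=\Big(1+\sum_{k=1}^n(-1)^ke_k(s)w_k\Big)^{-b}=\sum_{\nu\in\mathbb N_0^n}\frac{(b)_{|\nu|}}{\nu!}\,w^\nu\prod_{k=1}^n\big[(-1)^{k-1}e_k(s)\big]^{\nu_k}. \tag{14}$$

This is a power series in $s$ with polynomial coefficients, and our operators will act on it coefficientwise. All the series involved converge near the origin. We claim that

$$TG_a(x;s)=\frac1{n!}\sum_\pi\prod_{j=1}^n(1-s_{\pi(j)}x_j)^{-a}, \tag{15}$$

where $\pi$ runs over the permutations of $\{1,\dots,n\}$.

First, $R_{n,a}G_a=G_n$ by (14). Next, (3) for the parameter $\sum\delta_{x_j}$ gives $\overline{G_n}(x)=\prod_jq(x_j)^{-1}$.

Take the $s_i$ distinct and nonzero. If $P$ is a polynomial of degree at most $2n-2$, the polynomial part of $P/q$ has degree at most $n-2$. Partial fractions therefore give

$$\frac1{(n-1)!}\,\frac{d^{n-1}}{dx^{n-1}}\,\frac{P(x)}{q(x)}=\sum_{i=1}^n\frac{s_i^{2n-2}\,P(1/s_i)}{\prod_{k\ne i}(s_i-s_k)}\,(1-s_ix)^{-n}.$$

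The polynomial $\Delta(x)^2$ has degree $2n-2$ in each variable, so we may apply this formula in each $x_j$ to $\Delta(x)^2/\prod_jq(x_j)$. Terms in which two variables receive the same index $i$ vanish, and only permutations remain. Each has the coefficient

$$\frac{\Delta(1/s_1,\dots,1/s_n)^2\prod_is_i^{2n-2}}{\prod_i\prod_{k\ne i}(s_i-s_k)}=\frac{\Delta(s)^2}{\sigma_n\Delta(s)^2}=\sigma_n.$$

Hence $SG_n$ is the right side of (15) with $n$ in place of $a$. By continuity this holds for all small $s$. Since $R_{a,n}$ maps $(1-sx)^{-n}$ to $(1-sx)^{-a}$, (15) follows.

Now let $\alpha$ have bounded support. For small real $s$, apply (3) to $q$ and to each of its factors:

$$\mathrm E\,G_a(W;s)=\exp\Big\{-\int\log q\,d\alpha\Big\}=\prod_{i=1}^n\mathrm E(1-s_iW_1)^{-a}=\mathrm E\,TG_a(X;s). \tag{16}$$

The products $\prod_ke_k^{\nu_k}$ are linearly independent, so (6) holds for every monomial $w^\nu$. Since $T$ is continuous and $W$ and $X$ are bounded, it holds for every $F\in C^\infty(\mathbb R^n)$. □

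STEP 2. We show that $TF$ is bounded for $F\in C_c^\infty(\mathbb R^n)$. Put $\Psi=\overline{R_{n,a}F}$. The main point is that, for every multi-index $\nu$,

$$|\partial^\nu\Psi(x)|\le C_\nu\prod_{j=1}^n\langle x_j\rangle^{1-n-\nu_j}. \tag{17}$$

Use (5) with $r$ so large that $b:=a+r-n>|\nu|+2$. The vector $(BU_1,\dots,BU_n,1-B)$ is Dirichlet$(1,\dots,1,b)$, so

$$\Psi(x)=\int_{(0,\infty)^n}\Xi\Big(\sum_jt_j,\ \sum_jt_j\kappa(x_j)\Big)\,dt,\qquad\Xi(w_0,w)=\text{const}\cdot(1-w_0)_+^{b-1}F_1(w).$$

On $w_0\ge0$, the function $\Xi$ has compact support and continuous derivatives up to order $|\nu|$.

Let $k_0$ be the even number among $n-1$ and $n$. On the support of the integrand, the sums of nonnegative terms $\sum t_j$ and $\sum t_jx_j^{k_0}$ are bounded. On that support, therefore,

$$t_j\le\text{const}\cdot\langle x_j\rangle^{1-n},\qquad j=1,\dots,n. \tag{18}$$

Fix $J\subset\{1,\dots,n\}$ and consider the region where $|x_j|\ge1$ for $j\in J$ and $|x_j|\le1$ for $j\notin J$. Put

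$$D_j=x_j\partial_{x_j}-n\,t_j\partial_{t_j}\quad(j\in J),\qquad D_j=\partial_{x_j}\quad(j\notin J).$$

For $j\in J$ and $i\ge1$ we have $D_j^i(t_jx_j^k)=(k-n)^it_jx_j^k$. This vanishes for $k=n$, and by (18) it is bounded for $0\le k<n$. For $j\notin J$ the corresponding derivatives are bounded because $|x_j|\le1$.

By the chain rule, $\prod_jD_j^{\nu_j}$ applied to the integrand is bounded uniformly in $x$ and $t$. It vanishes outside the set (18), whose volume is $O(\prod\langle x_j\rangle^{1-n})$. Integration by parts in $t_j$ replaces $-nt_j\partial_{t_j}$ by $n$, with no boundary terms. Thus

$$\prod_{j\in J}(x_j\partial_j+n)^{\nu_j}\prod_{j\notin J}\partial_j^{\nu_j}\,\Psi=O\Big(\prod_j\langle x_j\rangle^{1-n}\Big).$$

Since $x^k\partial^k$ is a polynomial of degree $k$ in $x\partial+n$, this proves (17).

By (17) and Leibniz's rule, $\partial^\nu SR_{n,a}F=O(\prod\langle x_j\rangle^{-\nu_j})$ for every $\nu$. Hence all the functions $\prod_j(x_j\partial_j)^{\nu_j}SR_{n,a}F$ are bounded. By (5), $TF$ is an average of a finite linear combination of them, so it is bounded too. □

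STEP 3. Let $\alpha$ satisfy (1) and let $F\in C_c^\infty(\mathbb R^n)$. By Step 1, (6) holds for $\alpha^C$. Both $F$ and $TF$ are bounded and continuous, and $W^C\to W$ a.s. Letting $C\to+\infty$ on both sides proves (i). □

STEP 4. Give $w_k$ the weight $k$. The part of degree $d$ in $s$ of the right side of (15) is $\sum_\mu c_\mu m_\mu(s)m_\mu(x)$, where the $m_\mu$ are the monomial symmetric polynomials of degree $d$ and $c_\mu>0$. The $m_\mu$ and the products $\prod e_k^{\nu_k}$ of degree $d$ are two bases of the same space. Comparison with (14) shows that $T$ maps the polynomials in $w$ bijectively onto the symmetric polynomials in $x$.

A translation by $c$ replaces $x_j$ by $x_j+c$ and $w_k$ by $\sum_i\binom ki c^{k-i}w_i$. It has the same effect on (14), with $b=a$, as on (15): each is multiplied by $\prod(1-cs_i)^{-a}$, and $s_i$ is replaced by $s_i/(1-cs_i)$. So $T$ commutes with translations.

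Therefore $T$ maps the translation-invariant polynomials in $w$, which are the polynomials in the central moments, bijectively onto the translation-invariant symmetric polynomials in $x$. Any polynomial in the differences $X_j-X_n$ has the same expectation as its symmetrization. By (6), the moments of the two bounded vectors in (ii) determine each other, and so do their laws. □

STEP 5. For $|\lambda|<a/(a+1)$, let $\alpha^{(\lambda)}$ be the image under $\theta\mapsto\cos\theta$ of the positive measure

$$\frac1\pi\Big(a-\sum_{k\ge1}\lambda^k\cos k\theta\Big)\,d\theta,\qquad0<\theta<\pi.$$

Its mass is $a$. If $s=2u/(1+u^2)$ with $|u|<1$, then

$$-\log(1-s\cos\theta)=\log(1+u^2)+2\sum_{k\ge1}\frac{u^k\cos k\theta}k.$$

Hence (3) gives $\mathrm E(1-sW_1)^{-a}=(1+u^2)^a(1-\lambda u)$ under $\alpha^{(\lambda)}$. The moments of $W_1$, and therefore its law, are affine in $\lambda$. It follows that $\mathrm E\,\Phi(X_1,\dots,X_{n-1})$ is a polynomial in $\lambda$ of degree at most $n-1$.

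On the other hand, by (16), the coefficient of $\lambda^n$ in $\mathrm E\,G_a(W;s)$ is

$$(-1)^n\prod_iu_i(1+u_i^2)^a=(-1/2)^ne_n(s)+\text{terms of higher degree in }s.$$

By (14), the coefficient of $\lambda^n$ is $-2^{-n}/a$ in $\mathrm E\,W_n$, and zero in the expectation of every other monomial of weight $n$. For $n\ge2$, $V_n$ is $W_n$ plus a combination of those other monomials. So $\mathrm E\,V_n$ has degree exactly $n$ in $\lambda$, which proves (iii). □

### 4.2. *The mean and the variance*

STEP 1. Let $\alpha$ have bounded support. For $n=2$ we have $\int q\,dp=(1-s_1W_1)(1-s_2W_1)+s_1s_2V$, so (16) becomes

$$\mathrm E\prod_{i=1}^2(1-s_iX_i)^{-a}=\sum_{k\ge0}\frac{(a)_k}{k!}\,\mathrm E\Big[(-s_1s_2V)^k\prod_{i=1}^2(1-s_iW_1)^{-a-k}\Big].$$

Divide the coefficient of $s_1^is_2^j$ by $(a)_i(a)_j$. In each variable, this sends $s^k(1-sx)^{-a-k}$ to $s^ke^{sx}/(a)_k$, and both sides become entire functions. Put

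$$\theta=s_1+s_2,\qquad\rho=-s_1s_2,\qquad\lambda=(\theta^2+4\rho)^{1/2},$$

and let $X_0=(X_1+X_2)/2$ and $Y=(X_1-X_2)/2$. By the symmetry of $(X_1,X_2)$, for real $\theta$ and $\rho>0$,

$$\mathrm E\big[e^{\theta X_0}\cosh(\lambda Y)\big]=\mathrm E\Big[e^{\theta W_1}\sum_{k\ge0}\frac{(\rho V)^k}{k!\,(a)_k}\Big].$$

Differentiate in $\rho$ and use $\mathrm E\,B^k=k!/(a+1)_k$. With $\mathcal I(y)=\sum_ky^k/(k!)^2$, the result is

$$\mathrm E\Big[2Y^2e^{\theta X_0}\,\frac{\sinh(\lambda Y)}{\lambda Y}\Big]=\frac1a\,\mathrm E\big[Ve^{\theta W_1}\,\mathcal I(\rho BV)\big]. \tag{19}$$

The ratio $\sinh(\lambda Y)/(\lambda Y)$ is the average of $\exp\{Y(\theta\eta_1+2\sqrt\rho\,\eta_2)\}$ over $\eta$ in the unit sphere of $\mathbb R^3$. By Archimedes' theorem, we may write $\eta_1=2U-1$ and $\eta_2=2\sqrt{U(1-U)}\cos\phi$, with $\phi$ an independent uniform angle. Averaging over $\phi$ turns the left side of (19) into

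$$\tfrac12\,\mathrm E\Big[(X_1-X_2)^2\,e^{\theta(UX_1+(1-U)X_2)}\,\mathcal I\big(\rho\,U(1-U)(X_1-X_2)^2\big)\Big].$$

Equating coefficients of $\theta^i\rho^k$ gives (11) for polynomials. Both sides of (11) are integrals against finite measures with compact support, so these measures coincide. □

STEP 2. Let $\alpha$ satisfy (1). Take $F$ continuous with compact support in $\mathbb R\times[0,+\infty)$, vanishing for $v>L$. Integrating out $B$ and $U$ in (11) leaves continuous functions of $(W_1,V)$ and of $(X_1,X_2)$. Since

$$\mathrm P(B\le u)\le\max\{a,1\}\,u,\qquad\mathrm P\big(U(1-U)\le u\big)\le4u,$$

both functions are bounded by a constant times $L\sup|F|$. We may therefore apply Step 1 to $\alpha^C$ and let $C\to+\infty$. The two sides of (11) thus define the same Radon measure, and (11) holds for all measurable $F\ge0$. □
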